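# Data Injection Attacks at Unknown Locations on Stochastic Linear Systems: Correctability, Resilient Estimation and the Price of Unbiasedness

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study asymptotically unbiased state estimation for a linear time-invariant system with Gaussian noise of known covariance. Arbitrary deterministic signals are injected into a fixed but unknown set of actuators and sensors. Yong, Zhu and Frazzoli bounded the number of correctable attacks by the number of sensors, assuming the attacked set is known. We remove this assumption and give a necessary and sufficient condition, and the exact number of correctable attacks, for every estimation delay.

We then limit the steady-state mean-square error to $V$, assuming that the process noise excites every mode on the unit circle. The bias can now vanish only if one linear filter rejects all vulnerable channels at once. Otherwise, whenever bounded error is attainable, the least worst-case bias has exact order $V^{-1/(4m-2)}(\log V)^{-1/2}$ as $V\to\infty$. The index $m\in\{1,2,\dots,\infty\}$ is determined by the zero dynamics and the delay.

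## 1. Introduction

An operator of a cyber-physical system may know which actuators and sensors are vulnerable, but seldom knows which have been compromised. Controllers and pricing mechanisms act on the estimated state, so an attacker who can shift its mean gains a systematic advantage. It is therefore natural to ask for an estimate whose bias vanishes under every attack.

***Literature review.*** For noise-free systems, Fawzi et al. [3] characterized exact recovery under sensor attacks and showed that at most half of the sensors can be corrected. Pasqualetti et al. [4] related attack identification to invariant zeros. Showkatbakhsh et al. [5] proved that sparse strong observability characterizes exact delayed recovery under joint actuator and sensor attacks. For sensor attacks with bounded disturbances, Nakahira and Mo [6] showed that bounded error is attainable exactly when detectability survives the removal of twice the attacked number of sensors. For sensor attacks with Gaussian noise, Mishra et al. [7] obtained optimal guarantees on the time-averaged squared error. A recent survey is [8]. The idea of examining unions of two attack sets comes from this literature, which does not address unbiasedness under noise.

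That question was posed by Yong, Zhu and Frazzoli [1], building on their unknown-input filter [2]. Their theorem on maximum correctable data injection attacks treats one mode of operation with known attack locations. It states that at most $l$ attacks are asymptotically correctable with $l$ sensors, and that some systems attain this bound.

In statistics, Ben-Haim and Eldar [9] showed that an underdetermined sparse linear model admits no unbiased estimator of finite variance. This is the static antecedent of our Corollary 1. General obstructions to bias reduction appear in [10, 11, 12]. We borrow several tools:

- band-limited Gaussian deconvolution, which goes back to Kolmogorov (see [13]), in its imaginary-noise form [14];
- polynomial approximation, Hermite expansions and Gaussian sample splitting, as used for nonsmooth functionals [15, 16];
- the second-moment method for hiding a signal at a random position [17].

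***Contributions.*** We keep the single mode of operation and the notion of correctability used in that theorem of [1], but hide the attack locations.

First, we characterize correctability for every family of possible location sets and every delay (Theorem 1). This replaces the bound $p^*\le l$ by an exact formula (Theorem 2).

Second, under the standard condition for a stabilizing Kalman filter, we characterize when the mean-square error can be bounded. We then determine the least bias under an error budget up to constant factors, among all estimators, linear or not (Theorem 3). In particular, with bounded error, correcting one attack at an unknown location is as demanding as correcting all vulnerable channels together (Corollary 1).

***Paper Organization.*** Section 2 gives a motivating example and Section 3 formulates the problem. Section 4 characterizes correctability, and Section 5 treats bounded mean-square error. Sections 6 and 7 contain examples and conclusions.

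## 2. Motivating Example

Consider a connected power network with three control areas. Each area has a trusted frequency sensor and a vulnerable phase-angle sensor, and one angle sensor is spoofed. If its identity is known, a Kalman filter that ignores it is asymptotically unbiased and has bounded error.

If its identity is unknown, the honest angle sensors are still in the majority, so one might expect the same guarantee. However, an attacker can inject rare pulses that resemble noise. Section 6.1 shows that the least bias compatible with mean-square error $V$ has order $(V\log V)^{-1/2}$, and so is never zero.

## 3. Problem Formulation

### 3.1 Attack Modeling

Let $T=\{1,\dots,t\}$ index the vulnerable actuator and sensor channels, and let $\mathcal S$ be a known family of subsets that covers $T$. An attack $d=(d_k)_{k\ge0}$, $d_k\in\mathbb R^t$, is *admissible* if it is deterministic and all $d_k$ are supported on one set $S\in\mathcal S$. Its magnitude is unrestricted.

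The family $\mathcal S=\{T\}$ describes known locations. The family $\mathcal S_p$ of all $p$-element sets describes $p$ attacks at unknown locations.

### 3.2 System Description

The system is
$$x_{k+1}=Ax_k+Gd_k+w_k,\qquad y_k=Cx_k+Hd_k+v_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^l$ and unknown deterministic $x_0$. The effect of known inputs has been subtracted. The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are all independent, with $Q\succeq0$ and $R\succ0$. All matrices are known, and $\begin{bmatrix}G\\H\end{bmatrix}$ has full column rank.

For $U\subseteq T$, a *$U$-trajectory* is a noise-free solution of (1) with $d$ supported on $U$. It is *silent* if $y\equiv0$.

**Definition 1 (Strong Detectability and Latency).** A set $U$ is *strongly detectable* if $x_k\to0$ on every silent $U$-trajectory. It has *latency $\delta$* if every $U$-trajectory with $x_0=0$ and $y_0=\dots=y_{\delta+1}=0$ has $x_1=0$.

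Both properties pass to subsets. By [2, 18], $U$ is strongly detectable if and only if
$$\operatorname{rk}\begin{bmatrix}zI-A&-G_U\\ C&H_U\end{bmatrix}=n+|U|\quad\text{for all }|z|\ge1,\tag{2}$$
where the subscript selects columns. Latency is a kernel inclusion for finite matrices, of the kind used for delayed observers [19].

### 3.3 Security Problem Statement

Fix an integer delay $\delta\ge0$, where $\delta=0$ means filtering. An *estimator* is a sequence of Borel functions $\hat x_k=\hat x_k(y_{0:k+\delta})$, integrable for all $x_0$ and admissible $d$. Its steady-state bias and mean-square error are
$$\beta(\hat x)=\sup_{x_0,d}\limsup_{k\to\infty}\|\mathbb E[\hat x_k-x_k]\|,\qquad \mathcal E(\hat x)=\sup_{x_0,d}\limsup_{k\to\infty}\mathbb E\|\hat x_k-x_k\|^2,$$
with $d$ ranging over admissible attacks. No uniformity of the transients is required.

**Definition 2 (Correctability, after [1]).** The family $\mathcal S$ is *asymptotically correctable* if some estimator has $\beta(\hat x)=0$. It is *exponentially correctable* if some estimator has exponentially decaying bias for each $x_0$ and admissible $d$.

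Attack estimation needs no separate treatment. The bias of
$$\hat d_{k-1}=\begin{bmatrix}G\\H\end{bmatrix}^{\dagger}\begin{bmatrix}\hat x_k-A\hat x_{k-1}\\ y_{k-1}-C\hat x_{k-1}\end{bmatrix}$$
is a fixed linear function of the biases of $\hat x_k$ and $\hat x_{k-1}$.

**Problem 1.** Given (1), $\mathcal S$ and $\delta$:

1. decide whether $\mathcal S$ is correctable, and find the largest $p$ for which $\mathcal S_p$ is correctable;
2. determine the order of $\beta^*(V)=\inf\{\beta(\hat x):\mathcal E(\hat x)\le V\}$ as $V\to\infty$.

Unless stated otherwise, $c,c_1,c_2$ denote positive constants depending only on the system, $\mathcal S$ and $\delta$. The value of $c$ may change between occurrences.

## 4. Resilient State Estimation

### 4.1 Components of the Estimator

#### 4.1.1 Mode-Matched Observers

Let $\mathcal V_U$ be the subspace of initial states of silent $U$-trajectories, and let $\mathsf L$ be the lag operator, $(\mathsf Lx)_k=x_{k-1}$. The next lemma collects standard facts in the form we need.

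**Lemma 1 (Zero Dynamics).**

(i) *If $U$ has latency $\delta$, its silent trajectories satisfy $x_{k+1}=Z_Ux_k$ for a linear map $Z_U$ on $\mathcal V_U$. Put $a_U(s)=\prod_z(1-zs)^{m_z}$, where $z$ runs over the distinct eigenvalues of $Z_U$ and $m_z$ is the size of the largest Jordan block at $z$. There is a matrix polynomial $E_U$ of degree at most $n+\delta$ such that every $U$-trajectory satisfies*
$$(a_U(\mathsf L)x)_k=(E_U(\mathsf L)y)_{k+\delta},\qquad k\ge n.\tag{3}$$

(ii) *If $U$ is strongly detectable, the states of its silent trajectories decay exponentially.*

(iii) *If every finite prefix of an output sequence is produced by some $U$-trajectory, then one $U$-trajectory produces the whole sequence.*

*Proof.* Let $\mathcal V^j$ be the set of states from which $j$ consecutive outputs can be made zero. These subspaces decrease, and $\mathcal V^{j+1}$ is obtained from $\mathcal V^j$ by a fixed rule. They therefore stabilize within $n$ steps, and $\mathcal V^n=\mathcal V_U$.

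(i) By latency, two silent trajectories with the same $x_0$ have the same $x_1$. This defines $Z_U$. Now suppose $y_{0:n+\delta}=0$, so that $x_0\in\mathcal V_U$. Subtracting a silent trajectory and applying latency $n$ times gives $x_j=Z_U^jx_0$ for $j\le n$. The polynomial $z^na_U(1/z)$ is a multiple of the minimal polynomial of $Z_U$, so $(a_U(\mathsf L)x)_n=0$. Thus, on all $U$-trajectories, $(a_U(\mathsf L)x)_n$ is a linear function of $y_{0:n+\delta}$. Time invariance gives (3).

(ii) Suppose $U$ does not have latency $n-1$. Since $\mathcal V^n=\mathcal V_U$, there is then a silent trajectory with $x_0=0$ and $x_1\ne0$. Adding its time shifts with successively chosen weights gives a silent trajectory with $\|x_k\|\ge1$ for all $k\ge1$, a contradiction. Hence (i) applies with delay $n-1$, and $Z_U$ is Schur stable.

(iii) For fixed $j$, the tuples $(x_0,d_{0:j})$ that extend to match the outputs through time $k$ form nonempty affine spaces. These decrease in $k$ and so stabilize. The limit space for $j+1$ projects onto the one for $j$. The inputs can therefore be chosen successively. ∎

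#### 4.1.2 Debiasing

The constants in the following lemma do not depend on the dimension. This allows us to use the entire measurement history.

**Lemma 2 (Debiasing).** *Let $f:\mathbb R^N\to\mathbb R$ satisfy $|f(y)-f(y')|\le\sum_ja_j|y_j-y_j'|$ with $a_j>0$, and put $\alpha=(\sum_j\sqrt{a_j})^2$. Let $\eta$ be a centered Gaussian vector with $\operatorname{Var}\eta_j\le\sigma^2$, where $\sigma>0$. For each $r\ge1$ there is a Borel function $g$ with*
$$\sup_\theta|\mathbb Eg(\theta+\eta)-f(\theta)|\le\frac{c_0\alpha\sigma}{r},\qquad \sup_y|g(y)-f(y)|\le c_0\alpha\sigma e^{r^2},$$
*where $c_0$ is absolute. If $f$ also has a bounded Hessian, the first supremum is $O(r^{-2})$, with a constant that may depend on $f$, $(a_j)$ and $\sigma$.*

*Proof.* Let $\kappa$ be the probability density proportional to $(\sin(s/4)/s)^4$. It is even, has finite variance, and has spectrum in $[-1,1]$. Bernstein's inequality [20, Ch. 11] states that $\|u'\|_1\le\|u\|_1$ for integrable $u$ with spectrum in $[-1,1]$. Hence $\|\kappa^{(j)}\|_1\le1$ for all $j$.

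Put $r_j=(r/\sigma)\sqrt{a_j/\alpha}$, so that $\sum_j r_j=r/\sigma$. Let $F$ be the convolution of $f$ with $\prod_jr_j\kappa(r_jy_j)$. Then
$$|F-f|\le\Big(\int|s|\kappa(s)\,ds\Big)\sum_j\frac{a_j}{r_j}=\Big(\int|s|\kappa(s)\,ds\Big)\frac{\alpha\sigma}{r}.$$
With a bounded Hessian, Taylor's formula and the evenness of $\kappa$ give $O(r^{-2})$ instead.

Placing one derivative on $f$ and the others on the kernel gives $\|\partial^\gamma\partial_jF\|_\infty\le a_j\prod_ir_i^{\gamma_i}$ for every multi-index $\gamma$. Thus $F$ extends to an entire function, and for real $y$ and complex $z$,
$$|F(y+z)-F(y)|\le\Big(\sum_ja_j|z_j|\Big)\exp\Big(\sum_jr_j|z_j|\Big).\tag{4}$$

Define $g(y)=\mathbb EF(y+\mathrm i\eta')$, where $\eta'$ is an independent copy of $\eta$. This function is real because $\eta'$ is symmetric. The law of $\eta+\mathrm i\eta'$ is invariant under multiplication by unit complex numbers. The mean value property, with integrability supplied by (4), therefore gives $\mathbb Eg(\theta+\eta)=F(\theta)$.

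Finally, convexity gives
$$\mathbb E\exp\Big(2\sum_jr_j|\eta_j|\Big)\le\sum_j\frac{r_j\sigma}{r}\,\mathbb E e^{2r|\eta_j|/\sigma}\le2e^{2r^2}.$$
By (4), the Cauchy–Schwarz inequality and $\sum_j a_j\le\alpha$, we obtain $|g-F|\le\sqrt2\,\alpha\sigma e^{r^2}$. ∎

### 4.2 Fundamental Limitations of Attack-Resilient Estimation

#### 4.2.1 Characterization of Correctable Attacks

**Theorem 1 (Correctability with Unknown Locations).** *For system (1) and delay $\delta$, the following are equivalent:*

(a) *$\mathcal S$ is asymptotically correctable;*

(b) *$\mathcal S$ is exponentially correctable;*

(c) *every $S\in\mathcal S$ has latency $\delta$, and $S\cup S'$ is strongly detectable for all $S,S'\in\mathcal S$.*

*Proof.* Clearly (b) implies (a).

*(a) implies (c).* Take a silent $(S\cup S')$-trajectory $(x,d)$ and write $d=d'-d''$, with supports in $S$ and $S'$. The scenarios $(x_0,d')$ and $(0,d'')$ give the same output law, while their mean states differ by $x_k$. Both biases vanish, so $x_k\to0$.

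Suppose some $S$ lacks latency $\delta$. Shift an input witnessing this so that it starts at time $k-1$. Adding a multiple of it to an attack on $S$ changes neither the law of $y_{0:k+\delta}$ nor the states before time $k$. It does move $\mathbb Ex_k$ arbitrarily far. Choosing these multiples successively for $k=1,2,\dots$ gives an admissible attack whose bias has norm at least one at every $k\ge1$. This contradicts (a).

*(c) implies (b).* Enumerate $\mathcal S=\{S_1,S_2,\dots\}$. Define linear observers $X^i_k(y_{0:k+\delta})$ by running recursion (3) for $U=S_i$, with $X_k^i=0$ for $k<n$. Since $Z_{S_i}$ is Schur stable, the error of $X^i$ decays exponentially on every $S_i$-trajectory.

Let $\mathcal Y_k^i$ be the subspace of records $y_{0:k+\delta}$ of $S_i$-trajectories. Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Set
$$\chi_k^i(\theta)=\chi\big((k+1)^2\operatorname{dist}(\theta,\mathcal Y_k^i)^2\big),\qquad \pi_k^i=\chi_k^i\prod_{j<i}(1-\chi_k^j).$$
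For each $k$, these weights are nonnegative, have bounded first and second derivatives, and sum to one on $\bigcup_i\mathcal Y_k^i$.

Fix $x_0$ and an admissible attack, and let $\theta_k=\mathbb Ey_{0:k+\delta}$. For each $i$, the distance from $\theta_k$ to $\mathcal Y^i_k$ is nondecreasing in $k$. If it is ever positive, then $\pi_k^i(\theta_k)=0$ for all large $k$. Otherwise, Lemma 1(iii) gives an $S_i$-trajectory with output $\mathbb Ey$. Its difference from the true mean trajectory is silent and is supported on a union of two members of $\mathcal S$. By Lemma 1(ii), this difference decays exponentially. Consequently,
$$\sum_i\pi_k^i(\theta_k)X_k^i(\theta_k)-\mathbb Ex_k\to0\quad\text{exponentially}.\tag{5}$$

It remains to realize the sum in (5) as an expectation, with an error that is uniform in $\theta_k$. The record $Y=y_{0:k+\delta}$ has law $\mathcal N(\theta_k,\Gamma_k)$, where $\Gamma_k$ is known. Draw an independent $\eta\sim\mathcal N(0,\Gamma_k)$. Then $Y'=Y+\eta$ and $Y''=Y-\eta$ are independent, each with law $\mathcal N(\theta_k,2\Gamma_k)$.

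For each integer $j\ge1$, apply the bounded-Hessian case of Lemma 2 with $r=C_k\sqrt j$ and $C_k$ sufficiently large. This gives functions $g^i_{k,j}$ such that
$$\sup_{\theta_k}|\mathbb Eg^i_{k,j}(Y'')-\pi^i_k(\theta_k)|\le 2^{-k}/j,\qquad \|g^i_{k,j}\|_\infty\le C_k'e^{C_k^2j},$$
where $C_k$ and $C_k'$ do not depend on $j$. Define
$$J=1+\Big\lfloor\sum_i\|X_k^i(Y')\|\Big\rfloor,\qquad \hat x_k=\sum_ig^i_{k,J}(Y'')X^i_k(Y').$$
Since $J$ has Gaussian tails, $\hat x_k$ is integrable. Conditioning on $Y'$ and using the linearity of $X^i_k$ yields
$$\Big\|\mathbb E\hat x_k-\sum_i\pi_k^i(\theta_k)X_k^i(\theta_k)\Big\|\le2^{-k}\,\mathbb E\frac{\sum_i\|X_k^i(Y')\|}{J}\le2^{-k}.$$
Averaging over $\eta$ removes the randomization without changing the mean. Together with (5), this proves (b). ∎

#### 4.2.2 Number of Correctable Attacks

Let $p^*$ be the largest $p$ for which $\mathcal S_p$ is asymptotically correctable, with $p^*=0$ if there is none. Let $s_{\rm det}$ be the least size of a set that is not strongly detectable, and $s_\delta$ the least size of a set without latency $\delta$. Each is infinite if no such set exists.

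**Theorem 2 (Exact Number of Correctable Attacks).** *If $(A,C)$ is detectable, then*
$$p^*=\min\Big\{t,\ \Big\lfloor\frac{s_{\rm det}-1}{2}\Big\rfloor,\ s_\delta-1\Big\}.$$
*Among systems (1) with $l$ sensors and $t$ vulnerable channels, the largest value of $p^*$ is $t$ if $t\le l$, and $\lfloor l/2\rfloor$ if $t>l$.*

*Proof.* By Theorem 1, $\mathcal S_p$ is correctable exactly when $p<s_\delta$ and $\min(2p,t)<s_{\rm det}$. This gives the formula. If $t>l$, then (2) fails for sets of size $l+1$, so $p^*\le\lfloor l/2\rfloor$.

For attainability, take $n=t$, $A=0$, $G=I$ and $H=0$, and let $C$ be an $l\times t$ Vandermonde matrix with distinct nodes. Any set of at most $l$ columns of $C$ is independent. Hence every set of at most $l$ channels is strongly detectable and has latency $0$. ∎

## 5. Resilient Estimation with Bounded Mean-Square Error

Theorem 1 places no limit on the variance. We now turn to Problem 1.2, under a condition that holds whenever $Q\succ0$.

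**Assumption 1.** The pair $(A,Q^{1/2})$ has no uncontrollable eigenvalue on the unit circle.

The answer depends on the set $T$ of *all* vulnerable channels. Define its index $m$ as follows:

- $m=0$ if $T$ has latency $\delta$ and $Z_T$ is Schur stable;
- $m=\max_{|z|=1}m_z$ if $T$ has latency $\delta$ and $Z_T$ has spectral radius one;
- $m=\infty$ otherwise, in which case $1/(4m-2)$ is read as zero.

**Theorem 3 (Optimal Bias under an Error Budget).** *Let Assumption 1 hold.*

(i) *An estimator with $\mathcal E(\hat x)<\infty$ exists if and only if every union $S\cup S'$, with $S,S'\in\mathcal S$, is strongly detectable and has latency $\delta$.*

(ii) *If $m=0$, a linear time-invariant filter has $\beta(\hat x)=0$ and $\mathcal E(\hat x)<\infty$.*

(iii) *If the condition in (i) holds and $1\le m\le\infty$, then for all sufficiently large $V$,*
$$\frac{c_1}{V^{1/(4m-2)}\sqrt{\log V}}\ \le\ \beta^*(V)\ \le\ \frac{c_2}{V^{1/(4m-2)}\sqrt{\log V}}.$$

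Since $\beta^*$ is nonincreasing, the following is immediate.

**Corollary 1 (All or Nothing).** *Under Assumption 1, an estimator with $\beta(\hat x)=0$ and $\mathcal E(\hat x)<\infty$ exists if and only if $T$ is strongly detectable and has latency $\delta$. The number of attacks at unknown locations that are correctable with bounded mean-square error is therefore $t$ or $0$. It is $0$ whenever $t>l$.*

To prove Theorem 3, note first that $\mathcal E(\hat x)<\infty$ forces every $S\cup S'$ to be strongly detectable. Indeed, the two indistinguishable scenarios in the proof of Theorem 1 show that each silent trajectory satisfies $\limsup\|x_k\|\le2\beta(\hat x)\le2\sqrt{\mathcal E(\hat x)}$. Scaling the trajectory makes this upper limit zero.

We may thus assume that $(A,C)$ is detectable. The Appendix then provides a predictor $\bar x$, a stable matrix $\bar A$, and innovations $\nu$ equivalent to $y$, with
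$$x_k-\bar x_k=\xi_k+e_k,\qquad \nu_k=h_k+\eta_k.\tag{6}$$
Here $e$ and $\eta$ do not depend on the attack, and the *attack response* is
$$\xi_{k+1}=\bar A\xi_k+\bar Gd_k,\quad \xi_0=0,\qquad h_k=\Sigma^{-1/2}(C\xi_k+Hd_k).\tag{7}$$
System (7) has the same latencies and zero dynamics as (1). From now on, $E_U$ refers to (7). Signals are zero at negative times, so (3) holds for $(\xi,h)$ at all times. We write $\|\cdot\|_2$ for the $\ell^2$ norm of a signal or of the coefficients of a filter.

### 5.1 An Order-Optimal Estimator

*Proof of sufficiency in (i), of (ii), and of the upper bound in (iii).* Assume the condition in (i), which is automatic when $m=0$. Take two admissible attacks, supported on $S$ and $S'$. Apply (3) to their difference and divide by $a_{S\cup S'}$. For some $\lambda\in(0,1)$,
$$\|\xi_k-\xi'_k\|\le c\sum_{j=0}^{k+\delta}\lambda^{k+\delta-j}\|h_j-h'_j\|_1.\tag{8}$$
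Hence $\xi_k=f_k(h_{0:k+\delta})$ for a single function $f_k$ on all admissible responses. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [21]. Extend each coordinate of $f_k$ in this way, for the weighted norm in (8). The resulting constant $\alpha$ in Lemma 2 is bounded uniformly in $k$.

Suppose that a real scalar filter $\psi$ and a real matrix filter $\Lambda$, both causal and exponentially stable, satisfy
$$\xi_k=(\psi\xi)_k+(\Lambda h)_{k+\delta}\quad\text{for every }d.\tag{9}$$
Scalar filtering preserves the attacked set. Thus $\psi d$ is admissible whenever $d$ is, and $(\psi\xi)_k=f_k(\psi h)$.

The centered part of $\psi\eta$ has a known Gaussian law, with coordinate variances at most $\|\psi\|_2^2$. Let $g_k$ be obtained from $f_k$ by Lemma 2 for this law, with $g_k=0$ if $\psi=0$. Define
$$\hat x_k=\bar x_k+(\Lambda\nu)_{k+\delta}+g_k\big((\psi\nu)_{0:k+\delta}\big).$$
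By (6) and (9), its error is
$$(\Lambda\eta)_{k+\delta}-e_k+g_k(\psi h+\psi\eta)-f_k(\psi h).$$
The means of $e$, $\Lambda\eta$ and $\psi\eta$ tend to zero. By (8), so does $f_k(\psi h+\mathbb E\psi\eta)-f_k(\psi h)$. Lemma 2 and the Lipschitz bound therefore give
$$\beta(\hat x)\le c\|\psi\|_2/r,\qquad \sqrt{\mathcal E(\hat x)}\le c\big(1+\|\Lambda\|_2+\|\psi\|_2e^{r^2}\big).\tag{10}$$
Take $r=\frac12\sqrt{\log V}$, so that $e^{r^2}=V^{1/4}$. We use three choices of filters.

*Any $m$.* The choice $\psi=1$, $\Lambda=0$ proves sufficiency in (i) and the upper bound for $m=\infty$.

*The case $m=0$.* The choice $\psi=0$, $\Lambda=E_T/a_T$ proves (ii).

*The case $1\le m<\infty$.* For $0<\varepsilon<1$ and $\rho=1-\varepsilon$, take
$$\psi(s)=1-\frac{a_T(s)}{a_T(\rho s)},\qquad \Lambda(s)=\frac{E_T(s)}{a_T(\rho s)}.$$
Then (3) implies (9). By partial fractions, the $j$th coefficient of $1/a_T$ is $O((1+j)^{m-1})$. Hence $\|\Lambda\|_2\le c\varepsilon^{1/2-m}$.

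Moreover, $1-\psi$ is a product of at most $n$ factors $1-\varepsilon zs/(1-\rho zs)$ with $|z|\le1$. Each subtracted term has $\ell^1$ norm at most $1$ and $\ell^2$ norm at most $\sqrt\varepsilon$. Expanding the product and using Young's inequality gives $\|\psi\|_2\le2^n\sqrt\varepsilon$.

Let $\varepsilon$ be a sufficiently large constant times $V^{-1/(2m-1)}$. For large $V$, (10) gives $\mathcal E(\hat x)\le V$ and the claimed bias. ∎

### 5.2 Limitations of Arbitrary Estimators

Fix an estimator with $\beta(\hat x)=b$ and $\mathcal E(\hat x)\le V<\infty$, and write $\hat x_k-\bar x_k=\Phi_k(\nu_{0:k+\delta})$. Put $V_1=2V+2\operatorname{tr}P$, with $P$ as in the Appendix. By (6), every $x_0$ and admissible $d$ satisfy
$$\limsup_k\|\mathbb E\Phi_k-\xi_k\|\le b,\qquad \limsup_k\mathbb E\|\Phi_k-\xi_k\|^2\le V_1.\tag{11}$$

These bounds concern one attack at a time, so they appear to let the estimator learn the locations first. The next lemma shows that it must nevertheless handle an attack that has only just begun.

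Fix $N\ge1$, a unit vector $\omega$ and $M>0$. Let $[\cdot]_M$ denote clipping to $[-M,M]$. For a standard white Gaussian sequence $\tilde\eta$, define
$$W_s(\theta)=\big[\omega^\top\Phi_{s+N}(\tilde\eta_{0:s-1},\ \tilde\eta_{s:s+N+\delta}+\theta)\big]_M,\qquad \mu_s(\theta)=\mathbb EW_s(\theta).$$

**Lemma 3 (Rare Pulses).** *We have $\limsup_s\mathbb EW_s(0)^2\le V_1$. If an admissible input $d_{0:N+\delta}$ has response $(\xi,h)$ with $|\omega^\top\xi_N|\le M/2$, then*
$$\limsup_{s\to\infty}|\mu_s(h_{0:N+\delta})-\omega^\top\xi_N|\le b+2V_1/M.$$

*Proof.* A state reached from zero can be returned to zero in $n$ steps using the same channels. We therefore extend $d$ to an admissible *pulse* whose input and response vanish from time $D=N+\delta+n+1$ onward.

Let $\varphi$ be a bounded Borel function. Suppose that $\limsup_k\mathbb E\varphi(\Phi_k-\xi_k)\le a$ for every initial state and admissible attack. We claim that, for the given pulse,
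$$\limsup_s\mathbb E\varphi\big(\Phi_{s+N}(\tilde\eta_{0:s-1},\tilde\eta_{s:s+N+\delta}+h_{0:N+\delta})-\xi_N\big)\le a.\tag{12}$$

Normalize so that $|\varphi|\le1$. Suppose the expectation in (12) exceeds $a+2\varepsilon$ for infinitely many $s$, where $\varepsilon>0$. Select infinitely many such times with gaps of at least $D$. Partition them into consecutive finite blocks $B_1,B_2,\dots$ with $|B_j|\ge4^j\varepsilon^{-2}e^{\|h\|_2^2}$.

Independently of the noise and of each other, draw $x_0\sim\mathcal N(0,P)$ and times $s_j$ uniform on $B_j$. Launch the pulse at each $s_j$. Every realization is an admissible attack, and $\eta$ is now standard white Gaussian noise.

Consider the innovations on the windows $[s,s+D)$ for $s\in B_j$. Their density relative to standard Gaussian noise is
$$\frac1{|B_j|}\sum_{s\in B_j}\exp\big(\langle h,\nu_{s:s+D-1}\rangle-\|h\|_2^2/2\big).$$
Under that reference law, the summands are independent, with mean one and variance $e^{\|h\|_2^2}-1$. The density is thus within $\varepsilon2^{-j}$ of one in $L^1$.

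Distinct blocks are independent, and pulses after $s_j$ do not affect the data through time $s_j+N+\delta$. Also, the attack-response state at time $s_j+N$ is exactly $\xi_N$. Deleting the pulses before $s_j$ therefore changes $\mathbb E\varphi(\Phi_{s_j+N}-\xi_N)$ by at most $\varepsilon$. It follows that this expectation is at least $a+\varepsilon$ for every $j$.

Conditional on $x_0,s_1,s_2,\dots$, however, the attack is deterministic. The conditional expectations are bounded and have upper limit at most $a$. Fatou's lemma gives a contradiction, which proves (12).

For the first assertion, use the zero pulse and $\varphi(u)=([\omega^\top u]_M)^2$. For the second, put $\tau=\omega^\top\xi_N$ and use $\varphi(u)=\pm([\omega^\top u+\tau]_M-\tau)$. Since $|\tau|\le M/2$, this function differs from $\pm\omega^\top u$ by at most $2\|u\|^2/M$. Now apply (11). ∎

*Proof of necessity in Theorem 3(i).* Strong detectability was shown above. Suppose $S\cup S'$ lacks latency $\delta$. Splitting a witnessing input as $d'-d''$ gives admissible responses with $h'_{0:\delta+1}=h''_{0:\delta+1}$ and $\xi_1'\ne\xi_1''$. Lemma 3, with $N=1$ and $M\to\infty$, gives $\|\xi_1'-\xi_1''\|\le2b$. Scaling the input contradicts this. ∎

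We next pass from admissible attacks to inputs that use all channels.

**Lemma 4 (Superposition Inequality).** *Suppose $V>\max\{4,\operatorname{tr}P\}$. For every $N\ge1$ and every input $d_{0:N+\delta}$, admissible or not,*
$$\|\xi_N\|\le2\sqrt V\,\|h\|_2+c\sqrt{\log V}\,(b+1/V)\,\|d\|_2,\tag{13}$$
*where the norms are taken over $[0,N+\delta]$ and $c$ does not depend on $N$.*

*Proof.* Let $c_*\ge1$ bound the $\ell^2$ gain from $d$ to $h$ in the stable system (7). By homogeneity, assume $\|d\|_2=1/c_*$. Split $d=\sum_{i=1}^td^i$ by channel. Each $d^i$ is admissible because $\mathcal S$ covers $T$, and its response satisfies $\|h^i\|_2\le1$. Choose $\omega$ with $\omega^\top\xi_N=\|\xi_N\|$, and put $q=\lceil2\log_2V\rceil$.

Take $M$ so large that $2V_1/M\le1/(2V)$ and $\sqrt q\,\|\xi_N^i\|/4\le M/2$ for all $i$. With $\eta'=\tilde\eta_{s:s+N+\delta}$, we have $\nabla\mu_s(\theta)=\mathbb E[W_s(\theta)\eta']$. Thus every $\mu_s$ is $M$-Lipschitz. Applying Lemma 3 on a sufficiently fine finite grid, we find one $s$ such that $\mathbb EW_s(0)^2\le4V$ and
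$$|\mu_s(\tau h^i)-\tau\omega^\top\xi_N^i|\le b+1/V\quad\text{for all }i\text{ and }|\tau|\le\sqrt q/4.$$

The Gaussian change-of-measure formula reads
$$\mu_s(\theta)=\mathbb E\big[W_s(0)e^{\langle\theta,\eta'\rangle-\|\theta\|_2^2/2}\big].$$
Expanding the exponential in Hermite polynomials and using Bessel's inequality gives
$$\mu_s(\tau h^i)=\sum_{j\ge0}\frac{a_{ij}\tau^j}{\sqrt{j!}},\qquad\sum_ja_{ij}^2\le4V.$$
For $j>q$ and $|\tau|\le\sqrt q/4$, we have $\tau^{2j}/j!\le(eq/(16j))^j\le4^{-j}$. The terms above degree $q$ thus contribute at most $2\sqrt V\,2^{-q}\le1/V$.

Bernstein's inequality for a polynomial $u$ of degree at most $q$ states that $|u'(0)|\le(q/a)\max_{[-a,a]}|u|$ [22, Ch. 4]. Apply it to the degree-$q$ Taylor polynomial of $\mu_s(\tau h^i)-\tau\omega^\top\xi^i_N$. This yields
$$|\langle\nabla\mu_s(0),h^i\rangle-\omega^\top\xi_N^i|\le4\sqrt q\,(b+2/V).$$
Summing over $i$ and using $\|\nabla\mu_s(0)\|\le2\sqrt V$ proves (13). ∎

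*Proof of the lower bound in Theorem 3(iii).* If $T$ lacks latency $\delta$, some input has $h_{0:\delta+1}=0$ and $\xi_1\ne0$. Then (13) gives $b+1/V\ge c/\sqrt{\log V}$.

Otherwise, write $Z=Z_T$ and choose a linear map $F$ on $\mathcal V_T$ such that $A+GF=Z$ and $C+HF=0$ on $\mathcal V_T$. We may use complex inputs, since separating real and imaginary parts costs only a factor of two in (13).

For $\zeta$ in the complexification of $\mathcal V_T$ and scalars $\gamma_0,\dots,\gamma_{N+\delta}$, set
$$u_0=0,\qquad u_{j+1}=Zu_j+\gamma_j\zeta,\qquad d_j=Fu_j.$$
Then $(\xi-u)_{j+1}=\bar A(\xi-u)_j-\gamma_j\zeta$ and $h_j=\Sigma^{-1/2}C(\xi-u)_j$. Since $\bar A$ is stable,
$$\|\xi_N-u_N\|+\|h\|_2\le c\|\zeta\|\|\gamma\|_2.\tag{14}$$

*An eigenvalue with $|z|>1$.* Let $\zeta$ be a unit eigenvector. Take $\gamma_0=z^{1-N}$ and all other $\gamma_j=0$. Then $u_j=z^{j-N}\zeta$ for $j\ge1$. As $N\to\infty$, the norm $\|d\|_2$ stays bounded, $\|h\|_2\to0$ and $\xi_N\to\zeta$. Again (13) gives $b+1/V\ge c/\sqrt{\log V}$.

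*The case $1\le m<\infty$.* Choose $|z|=1$ and $\zeta$ with $(Z-z)^m\zeta=0$ and $(Z-z)^{m-1}\zeta\ne0$. Take $\gamma_j=N^{-m}z^j$. The binomial formula gives
$$u_j=N^{-m}\sum_{i=0}^{m-1}\binom{j}{i+1}z^{j-1-i}(Z-z)^i\zeta.$$
Hence $\|u_j\|\le c$ for $j\le N+\delta$, and $\|u_N\|\to\|(Z-z)^{m-1}\zeta\|/m!>0$. Also $\|\gamma\|_2\le cN^{1/2-m}$. For large $N$, (13) and (14) give
$$1\le c\sqrt V\,N^{1/2-m}+c\sqrt{N\log V}\,(b+1/V).$$
Choose $N$ as a sufficiently large constant times $V^{1/(2m-1)}$, rounded up, so that the first term is at most $1/2$. Then
$$b+1/V\ge c\,V^{-1/(4m-2)}(\log V)^{-1/2}.$$

In every case, $1/V$ is negligible compared with the right-hand side as $V\to\infty$. This completes the proof of Theorem 3. ∎

**Remark 1.** Assumption 1 cannot be omitted. Consider a constant scalar state with $Q=0$, read by three sensors of which one is attacked. Here $m=1$. Yet the median of the three running averages lies between the two honest averages, so its bias and mean-square error both vanish.

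## 6. Examples

### 6.1 Three-Area Power Network

Model the network of Section 2 by angles $x^a\in\mathbb R^3$ and frequencies $x^f\in\mathbb R^3$, with
$$x^a_{k+1}=x^a_k+\Delta x^f_k,\qquad x^f_{k+1}=(1-\Delta D_0)x^f_k-\Delta\mathcal Lx^a_k+w^f_k.$$
Here $\Delta>0$ is the time step, $D_0$ is the damping, $\mathcal L$ is the network Laplacian, and $w^f$ has positive definite covariance. Assumption 1 holds, and all latency conditions hold because $G=0$.

A silent trajectory has $x^f\equiv0$, so $x^a$ is a constant multiple of the all-ones vector. Thus $Z_T=1$ and $m=1$. One honest angle sensor forces that multiple to be zero, so every pair of channels is strongly detectable. Hence $p^*=1$, and $\beta^*(V)$ has order $(V\log V)^{-1/2}$.

### 6.2 Systems of Every Index

Let $A$ be an upper Jordan block of size $n$ with real eigenvalue $a$, and let $Q=I$. Three sensors read the first coordinate, and one of them is attacked. Every pair of channels is strongly detectable, and $Z_T=A$. The index is $0$, $n$ or $\infty$ according as $|a|<1$, $|a|=1$ or $|a|>1$. Every rate in Theorem 3 therefore occurs.

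### 6.3 The Role of Delay

Let $x_{k+1}=(d_k^1,\ d_k^2,\ x_k^2)^\top+w_k$ and $y_k=(x_k^1+x_k^2,\ x_k^3)^\top+v_k$, with one attacked channel. Each channel has latency $0$. Their union is strongly detectable and has latency $1$, but not latency $0$.

With $\delta=0$, the attack is exponentially correctable, yet every estimator has $\mathcal E(\hat x)=\infty$. With $\delta=1$, a linear filter is asymptotically unbiased and has bounded error.

## 7. Conclusion

For Gaussian linear time-invariant systems, we characterized when deterministic data injection attacks at fixed unknown locations are correctable, and obtained the exact number of correctable attacks. Under Assumption 1, we also found the order of the least bias for a given mean-square error. That order is governed by all vulnerable channels together, even if only one is attacked.

The impossibility statements remain valid for any larger attack class, including classes with switching attacks. The constructions do not cover switching or noise-dependent attacks, and we make no claim about their computational efficiency.

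## APPENDIX

### A.1 Transformation to Innovation Form

Suppose that $(A,C)$ is detectable and Assumption 1 holds. By [23, App. E], there is $P\succeq0$ satisfying
$$P=APA^\top+Q-K\Sigma K^\top,\qquad \Sigma=CPC^\top+R,\qquad K=APC^\top\Sigma^{-1},$$
such that $\bar A=A-KC$ is Schur stable. Put $\bar G=G-KH$ and
$$\bar x_0=0,\qquad \bar x_{k+1}=A\bar x_k+K(y_k-C\bar x_k),\qquad \nu_k=\Sigma^{-1/2}(y_k-C\bar x_k).$$
The map $y_{0:k}\mapsto\nu_{0:k}$ is a linear bijection. Subtracting the predictor from (1) gives (6) and (7), with
$$e_0=x_0,\qquad e_{k+1}=\bar Ae_k+w_k-Kv_k,\qquad \eta_k=\Sigma^{-1/2}(Ce_k+v_k).$$

If $x_0\sim\mathcal N(0,P)$ is independent of the noise, then $\eta$ is the normalized innovation sequence of the exact attack-free Kalman predictor. It is therefore standard white Gaussian noise.

If $x_0$ is deterministic, an independent Gaussian contribution is removed. Every finite block of $\eta$ then has covariance at most $I$, and this covariance depends on neither $x_0$ nor $d$. Moreover, $\mathbb Ee_k=\bar A^kx_0$ and $\mathbb E\eta_k$ decay exponentially. Since $P=\bar AP\bar A^\top+Q+KRK^\top$, we also have $\mathbb E\|e_k\|^2\to\operatorname{tr}P$.

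Finally, the state equation in (7) can be written as $\xi_{k+1}=A\xi_k+Gd_k-K\Sigma^{1/2}h_k$. It coincides with the noise-free state equation of (1) as long as the output is zero. The two systems therefore share their silent trajectories, latencies, subspaces $\mathcal V_U$ and maps $Z_U$.
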